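# The Price of Linearity in Adaptive Detection Is log(1/α) Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space-time adaptive processing detects a target by thresholding the output of a linear filter learned from training snapshots. When the interference covariance is unknown, the best detector need not be linear, and existing optimality theorems at low sample support compare filters only with other filters. This paper determines what the restriction to filters costs. Any detector with false-alarm rate $\alpha$ can be converted, using $\log(1/\alpha)$ further snapshots, into a linear filter of equal sensitivity, up to a loss that tends to 0 dB as $\alpha\to0$ (Theorem 1). This count does not depend on the dimension, the covariance, or how the detector was obtained. Its leading constant is sharp (Theorem 2). At fixed false-alarm rate, we also give a finite-sample, dimension-free comparison of the error rates of linear and arbitrary detectors (Theorem 3).

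## I. Introduction

A radar using space-time adaptive processing (STAP) works in two steps. It learns a weight vector from $n$ target-free snapshots of dimension $p$, and then applies that vector to the cell under test. The Reed-Mallett-Brennan rule [1] and the adaptive matched filter (AMF) [2] both concern this architecture, whose figure of merit is the output signal-to-interference-plus-noise ratio (SINR).

With known covariance, the Neyman-Pearson lemma justifies the architecture. With unknown covariance it does not, because the cell under test itself carries information about the interference. Kelly's test [3], the adaptive coherence estimator [4], and learned detectors such as [5] all process that cell nonlinearly. No uniformly most powerful invariant test exists even in the classical unstructured problem [6]. A related question, how far nonlinear estimators can improve on the matched filter, has recently been raised in astronomy [7].

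The optimality theory at low sample support has stayed within restricted classes. Robinson, Malinas, and Hero [8] identify an asymptotically optimal covariance shrinkage estimator for the AMF, assuming a spiked covariance and a uniformly random steering vector. They remove the spiked assumption in [9], and Robinson and Latimer [10] optimize shrinkage for Hotelling's statistic. Cheng, Chen, and Song [11] bound the SINR of all linear beamformers, in fixed dimension as $n\to\infty$. These results leave open whether a nonlinear detector could save a number of snapshots that grows with the dimension.

We show that it cannot, and we find the exact worst-case saving.

- In Theorem 1, we construct from any detector and $\log(1/\alpha)$ snapshots a filter with the SINR needed to match it.
- In Theorem 2, we show that no smaller multiple of $\log(1/\alpha)$ suffices.
- In Theorem 3, we match false-alarm and detection rates at any fixed level, for all covariances and all bounded amplitudes at once.

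To our knowledge, no earlier theorem compares linear detectors with all detectors at arbitrary dimension and sample support.

Section II sets up the problem. Section III presents the main theorem and its converse, and Section IV treats false-alarm and detection rates. Section V concludes. The main proofs are in the appendices.

## II. Background

Let $s\in\mathbb C^p$ be a known unit steering vector, and write $'$ for conjugate transpose. As in [8], we test
$$
\mathcal H_0:\ x\sim\mathcal{CN}(0,R),\qquad \mathcal H_1:\ x\sim\mathcal{CN}(as,R),\quad a\ne0 .
$$
The covariance is unknown and satisfies $R\succeq I$, which normalizes the noise floor. We assume no structure on $R$ and no upper bound. *Snapshots* are independent $\mathcal{CN}(0,R)$ vectors, independent of $x$. The letter $d$ denotes a further independent $\mathcal{CN}(0,R)$ vector. We write $\|w\|_R^2=w'Rw$. Logarithms are natural.

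**Definition 1.** A *test* is a measurable function $\phi:\mathbb C^p\to[0,1]$, giving the probability of declaring a target. Its rates are
$$
p_{\rm fa}(\phi)=\mathbb E\phi(d),\qquad p_{\rm d}(\phi,a)=\mathbb E\phi(d+as).
$$
A *detector* selects a test from training data. Its *conditional rates* are those of the selected test, and its *unconditional rates* are their expectations. It is *linear* if the selected test has the form $\mathbf 1(|w'x|^2>t)$, with $t\in[0,\infty]$.

A linear detector with $w's\ne0$ is an AMF. Indeed, if $w's=1$, then $\hat R^{-1}=ww'+I-ss'$ is positive definite and $\hat R^{-1}s=w$. The effective SINR of a filter is
$$
\operatorname{SINR}(w)=|a|^2\,\frac{|w's|^2}{w'Rw}.
$$

Put $\tau=\log(1/\alpha)$. The threshold $t=\tau\|w\|_R^2$ gives false-alarm rate $\alpha$ and detection rate $\Pr[\,|\sqrt{\operatorname{SINR}}+Z|^2>\tau\,]$, where $Z\sim\mathcal{CN}(0,1)$. Hence
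$$
\begin{aligned}
1-p_{\rm d}&\le e^{-(\sqrt{\operatorname{SINR}}-\sqrt\tau)^2}&&\text{if }\operatorname{SINR}\ge\tau,\\
p_{\rm d}&\le e^{-(\sqrt\tau-\sqrt{\operatorname{SINR}})^2}&&\text{if }\operatorname{SINR}\le\tau .
\end{aligned}\tag{1}
$$
For small $\alpha$, a filter therefore begins to detect the target when its SINR reaches $(1+o(1))\tau$.

## III. Linear Filters from Arbitrary Detectors

Our main result produces such a filter from any test that detects the target.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $\tau_0$, depending only on $\epsilon$, with the following property. Let $p$, $s$, $a\ne0$ and the test $\phi$ be arbitrary, and let $m\ge\tau\ge\tau_0$. There is a filter $w$, computed from $\phi$ and $m$ snapshots without knowledge of $R$, such that*
$$
\Pr\big[\operatorname{SINR}(w)\ge(1-\epsilon)\tau\big]\ge1-\epsilon
$$
*for every $R\succeq I$ at which $p_{\rm fa}(\phi)\le e^{-\tau}$ and $p_{\rm d}(\phi,a)\ge\epsilon$.*

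The construction is jointly measurable in any parameter on which $\phi$ depends. Thus $\phi$ may come from earlier snapshots, a structured covariance model, a terrain database, or a trained network. The dimension may be arbitrarily larger than $m$.

The idea of the proof is to imitate the target using interference alone. Given a filter $w$, about $b$ snapshots can be combined into one Gaussian vector whose mean points along $Rw$ and has squared Mahalanobis length $b$. We replace the target return, piece by piece, with such vectors. Whenever $\phi$ notices a replacement, its gradient improves $w$. If all the replacements go through while the SINR is still low, they produce false alarms more often than $e^{-\tau}$ permits.

The number of snapshots in Theorem 1 cannot be reduced. An *instance* consists of $p,s,a,\phi$ and a family $\mathcal F$ of covariances $R\succeq I$. In the next theorem, filters may be randomized and may depend on the instance.

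**Theorem 2.**

(i) *For each $\lambda\in(0,1)$ there are $\epsilon_0>0$ and instances indexed by $\tau\to\infty$ with $p_{\rm fa}(\phi)\le e^{-\tau}$ and $p_{\rm d}(\phi,a)\to1$ uniformly on $\mathcal F$, for which any filters computed from at most $\lambda\tau$ snapshots satisfy*
$$
\inf_{R\in\mathcal F}\Pr\big[\operatorname{SINR}(w)\ge(1-\epsilon_0)\tau\big]\to0 .
$$

(ii) *For any sequence $\alpha_m>0$ there are instances with $p_{\rm fa}(\phi)\le\alpha_m$ and $p_{\rm d}(\phi,a)\to1$ uniformly on $\mathcal F$, for which any filters computed from $m\to\infty$ snapshots satisfy*
$$
\inf_{R\in\mathcal F}\Pr\big[\operatorname{SINR}(w)\ge(4+\epsilon)m\big]\to0\qquad\text{for every }\epsilon>0 .
$$

*Proofs.* See Appendices B and C.

Lossless conversion therefore has a sharp threshold at $m=\log(1/\alpha)$. Below it, Theorem 1 can be applied with $\tau=m$. The best SINR that can be guaranteed then lies between $(1-o(1))m$ and $(4+o(1))m$, however small $\alpha$ is.

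*Remark 1.* Several ingredients are borrowed. Gradients of Gaussian-smoothed classifiers are central to randomized smoothing [12]. Turning a distinguisher into progress on a bounded potential is the boosting argument of [13]. Lemma 1 below is a smoothing property of random spherical sections, in the spirit of [14], and we use it only as a tool. Lemma 2 follows from Borell's reverse hypercontractivity [15]. For noiseless regression on white covariates, the bound of order $m$ corresponds to the low-$M^*$ estimate of convex geometry [16].

## IV. Performance Analysis of the Linear Detectors

### A. Small False-Alarm Rate

The same snapshots also suffice to set the threshold.

**Corollary 1.** *Let $\epsilon\in(0,1)$ and $\alpha\le\alpha_0(\epsilon)$. For every detector using $n$ snapshots and every $a\ne0$, there is a linear detector using $n+\lceil\log(1/\alpha)\rceil$ snapshots with the following property. Suppose that at $R\succeq I$ the given detector has unconditional false-alarm rate at most $\alpha$ and detection rate $\beta$. Then, with probability at least $\beta-\epsilon$, the linear detector has conditional false-alarm rate at most $\alpha$ and conditional detection rate at least $1-\epsilon$ at all amplitudes of modulus at least $(1+\epsilon)|a|$.*

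*Proof.* Put $\epsilon_1=\epsilon/10$ and condition on the first $n$ snapshots. By Markov's inequality, the selected test has $p_{\rm fa}\le e^{-(1-\epsilon_1)\tau}$ except with probability $e^{-\epsilon_1\tau}$. It has $p_{\rm d}\ge\epsilon_1$ with probability at least $\beta-\epsilon_1$.

On these events, Theorem 1 uses $\lceil(1-\epsilon_1)\tau\rceil$ snapshots to give SINR at least $(1-\epsilon_1)^2\tau$, except with probability $\epsilon_1$. The remaining snapshots estimate the scalar $\|w\|_R^2$ with relative error tending to zero. We can therefore place $t/\|w\|_R^2$ in $[\tau,(1+\epsilon_1)\tau]$ with probability tending to one. Now apply (1) at amplitude $(1+\epsilon)|a|$. ∎

*Remark 2.* An exactly constant false-alarm rate is available with $k$ more snapshots. The threshold $(e^{\tau/k}-1)\sum_{i\le k}|w'x_i|^2$ gives unconditional rate $\alpha$ for every $R$. Its additional loss vanishes as $k/\tau\to\infty$.

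### B. Fixed False-Alarm Rate

At a fixed level, the rates themselves can be matched with no increase in amplitude. Since the phase of $a$ is unknown, we average the given detector's detection rate over it. The rates of a linear detector do not depend on that phase.

**Theorem 3.** *Let $S\ge1$, $m\ge1$ and $\delta=7(S/m)^{1/4}$. For every detector using $n$ snapshots there is a randomized linear detector using $n+m$ snapshots whose unconditional rates satisfy*
$$
p_{\rm fa}^{\rm lin}\le p_{\rm fa}+\delta,\qquad p_{\rm d}^{\rm lin}\ge p_{\rm d}-\delta
$$
*simultaneously for all $R\succeq I$ and all $0<|a|^2\le S$.*

*Proof.* See Appendix D.

In the large-dimensional limit of [8], take $m\to\infty$ with $m=o(n)$. The limit of $p/n$ is unchanged and $\delta\to0$. On any family of covariances, whatever an arbitrary detector achieves in that limit is thus achieved by a linear one.

## V. Conclusion

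In Gaussian interference, nonlinear processing of the cell under test saves at most about $\log(1/\alpha)$ training snapshots, and there are problems in which it saves that many. Up to this allowance, the best adaptive filter for any interference model is as sensitive as the best detector. This justifies using filter SINR as the design criterion at low sample support.

Theorem 1 is asymptotic in $\alpha$. Our proof gives a very large $\tau_0$, and the construction is not computationally efficient. Practical conversion, compound-Gaussian clutter, and the exact optimal SINR below the threshold remain open.

## Appendix A: Supporting Lemmas

Write $\nabla=\partial/\partial\bar x$. The derivative of a real function $h$ in direction $v$ is $D_vh=2\operatorname{Re}(v'\nabla h)$.

**Lemma 1.** *Let $h:\mathbb C^p\to\mathbb C$ be smooth, with $h$ and its first derivatives of at most exponential growth. Let the columns of $Y$ be two snapshots, and put $g=\int\nabla h(Yc)\,dc$, where $c$ is uniform on the unit sphere of $\mathbb C^2$. Then*
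$$
\mathbb Eg=\mathbb E[R^{-1}d\,h(d)],\qquad \mathbb E\|g\|_R^2\le\mathbb E|h(d)|^2 .
$$

*Proof.* Each $Yc$ has the law of $d$, so the first identity is Gaussian integration by parts.

For the second, whiten so that $R=I$. Expand $h=\sum h_{k,l}$ in complex Hermite polynomials [17], where $h_{k,l}$ has degree $k$ in $x$ and degree $l$ in $\bar x$. Their generating function $\exp(u^Tx+v^T\bar x-u^Tv)$ gives two facts.

- The gradient $\nabla h_{k,l}$ has type $(k,l-1)$, and $\mathbb E\|\nabla h_{k,l}\|^2=l\,\mathbb E|h_{k,l}|^2$.
- For jointly circular standard Gaussian vectors with $\mathbb E x\tilde x'=\varrho I$, components of different types are uncorrelated, and a component of type $(k,l)$ has correlation $\varrho^k\bar\varrho^{\,l}$.

For independent $c,\tilde c$, the pair $(Yc,Y\tilde c)$ has $\varrho=\tilde c'c$, which is uniform on the unit disc. Thus $\mathbb E\varrho^k\bar\varrho^{\,l-1}=\mathbf 1(l=k+1)/l$, and
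$$
\mathbb E\|g\|^2=\sum_k\mathbb E|h_{k,k+1}|^2\le\mathbb E|h|^2 .
$$
The calculation extends from polynomials by their density in the Gaussian Sobolev space. ∎

For $\rho\in(0,1)$, write $\rho_\perp=\sqrt{1-\rho^2}$.

**Lemma 2.** *For $\rho,\theta\in(0,1)$ there is an integer $K=K(\rho,\theta)$ with the following properties. Let $\zeta,y_1,\dots,y_K$ be snapshots, and put $d_i=\rho d+\rho_\perp y_i$.*

(a) *If $\Pr[d\in H]\ge\theta$, then $\Pr[\text{no }d_i\text{ lies in }H]\le2\theta$.*

(b) *For every measurable real function $f$, $\Pr[f(\zeta)>\max_if(d_i)]\le3\theta$.*

*Proof.* Reverse hypercontractivity [15], applied to indicators, states that for all measurable $U,H$,
$$
\Pr[d\in U,\ d_1\in H]\ge\big(\Pr[d\in U]\Pr[d\in H]\big)^{1/(1-\rho)} .
$$
Put $\kappa=\theta^{2/(1-\rho)}$, and let $U$ be the set where $\Pr[d_1\in H\mid d]<\kappa$. If $\Pr[d\in U]\ge\theta$, the left side is less than $\kappa$ and the right side is at least $\kappa$. Hence $\Pr[d\in U]<\theta$. Choosing $K$ with $(1-\kappa)^K\le\theta$ proves (a).

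For (b), condition on $\zeta$ and take $H=\{f\ge f(\zeta)\}$. This set has Gaussian measure less than $\theta$ with probability at most $\theta$. ∎

In the next two lemmas, $\mu\neq0$ is a known vector, filters are normalized by $w'\mu=1$, and
$$
J=J(w)=1/\|w\|_R^2 .
$$

**Lemma 3.** *Let $b\ge2$. From $b+1$ snapshots one can define a vector $\xi\sim\mathcal{CN}(JRw,R)$ and an observable event, called feasibility, on which $\xi$ is computable without knowing $R$. For fixed $\eta>0$, the probability of infeasibility tends to zero as $b\to\infty$, uniformly over $J\le(1-\eta)b$.*

*Proof.* Let $Y$ contain $b$ snapshots, and let $y_0$ be the last one. Put $u=w'Y$ and $t=1+w'y_0$. Feasibility is the event $|t|\le\|u\|$. On it, choose a unit vector $c$, measurably in $(u,t)$, with $uc=t$. Otherwise let $c$ be a fixed unit vector.

Write $Y=JRw\,u+Y^\perp$. The columns of $Y^\perp$ are independent $\mathcal{CN}(0,R-JRww'R)$ vectors, independent of $(u,t)$. Define
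$$
\xi=JRw\,t+Y^\perp c .
$$
Since $t\sim\mathcal{CN}(1,1/J)$, this vector has the stated law. On the feasibility event it equals $Yc$.

Finally, $J\|u\|^2$ is a sum of $b$ independent unit exponentials, while $\sqrt J\,t\sim\mathcal{CN}(\sqrt J,1)$. The last assertion follows from the law of large numbers. ∎

**Lemma 4.** *Fix $b\ge1$, $\gamma,\gamma_1\in(0,1)$ and an integer $k$, and put $\Delta=\gamma^2e^{-4b}/512$. Let $\chi$ be a test that may depend on $k$ auxiliary snapshots. There is an update rule with the following properties.*

*Its inputs are $\chi$, $w$, a number $\hat J\in\Delta\mathbb Z\cap[0,b]$, and a number of snapshots depending only on $b,\gamma,\gamma_1,k$. Suppose that $J\le b$, that $\hat J$ is $J$ rounded down to $\Delta\mathbb Z$, and that*
$$
\mathbb E\chi(d+JRw)-\mathbb E\chi(d+\mu)\ge\gamma, \tag{2}
$$
*where the expectations include the auxiliary snapshots. Then its output $w^+$ satisfies $J(w^+)\ge J+\Delta$ with probability at least $1-\gamma_1$.*

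*Proof.* Convolve $\chi$ with $\mathcal{CN}(0,\kappa I)$, where $\kappa=\gamma/(4\sqrt p)$. Since $R\succeq I$, Pinsker's inequality shows that each expectation in (2) changes by at most $\kappa\sqrt p/2$. We may therefore assume that $\chi$ is smooth with bounded derivatives, and that the gap in (2) is at least $3\gamma/4$.

Put $\omega=\hat Jw$. Then
$$
\omega'\mu=\hat J,\qquad \|\omega-Jw\|_R^2\le\Delta,\qquad 0\le\hat J-\|\omega\|_R^2\le\Delta . \tag{3}
$$
For $0\le t\le1$ define
$$
h_t(x)=\chi\big(x+(1-t)\mu\big)\exp\big(2t\operatorname{Re}\omega'x-t^2\hat J\big).
$$
We have $\mathbb Eh_0(d)=\mathbb E\chi(d+\mu)$ and $\mathbb Eh_1(d)=e^{\|\omega\|_R^2-\hat J}\,\mathbb E\chi(d+R\omega)$. By (3) and Pinsker's inequality,
$$
\mathbb Eh_1(d)-\mathbb Eh_0(d)\ge3\gamma/4-\sqrt\Delta-\Delta\ge\gamma/2 .
$$
Direct differentiation gives
$$
D_\mu h_t=-\partial_th_t+2\operatorname{Re}(\omega'x)\,h_t . \tag{4}
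$$

Using two snapshots $Y$, form $g=\int_0^1\!\int\nabla h_t(Yc)\,dc\,dt$. Apply Lemma 1 conditionally on the auxiliary snapshots. Together with (4), it gives
$$
\mathbb E\|g\|_R^2\le e^{4b},\qquad
\mathbb E\,2\operatorname{Re}\big[(R\omega-\mu)'g\big]=\mathbb Eh_1(d)-\mathbb Eh_0(d)\ge\gamma/2 .
$$

The variable $2\operatorname{Re}[(R\omega-\mu)'g]$ has second moment bounded in terms of $b$ alone. For its first term, use $|\omega'Rg|\le\sqrt b\,\|g\|_R$. For its second, (4) gives
$$
2\operatorname{Re}\mu'g=\int\Big[h_0(Yc)-h_1(Yc)+2\operatorname{Re}(\omega'Yc)\int_0^1h_t(Yc)\,dt\Big]dc .
$$
Here $0\le h_t(x)\le e^{2|\omega'x|}$, and $\omega'Yc$ is Gaussian with variance at most $b$.

Let $\hat g$ average sufficiently many independent copies of $g$, with fresh auxiliary snapshots for each. By Chebyshev's inequality, with probability at least $1-\gamma_1$,
$$
\|\hat g\|_R\le2e^{2b},\qquad 2\operatorname{Re}\big[(R\omega-\mu)'\hat g\big]\ge\gamma/4 .
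$$

Put $f=\omega-\lambda\hat g$ with $\lambda=\gamma e^{-4b}/32$. The function $\Psi(f)=2\operatorname{Re}f'\mu-\|f\|_R^2$ satisfies $\Psi(\omega)=J-\|\omega-Jw\|_R^2$. On the event above,
$$
\frac{|f'\mu|^2}{\|f\|_R^2}\ge\Psi(f)\ge J-\Delta+\frac{\lambda\gamma}4-4\lambda^2e^{4b}=J+\Delta .
$$
Output the normalization of $f$, or retain $w$ if $f'\mu=0$. ∎

## Appendix B: Proof of Theorem 1

We first prove a version whose success probability is the detection rate.

**Proposition 1.** *For every $\epsilon\in(0,1)$ and all sufficiently large $\tau$, depending only on $\epsilon$, the following holds. Given a test $\phi$ and a vector $v\ne0$, one can compute from at most $\tau$ snapshots a filter $w$ such that*
$$
\Pr\big[\,|w'v|^2/\|w\|_R^2\ge(1-\epsilon)\tau\,\big]\ge\mathbb E\phi(d+v)-\epsilon
$$
*for every $R\succeq I$ with $\mathbb E\phi(d)\le e^{-\tau}$.*

*Proof.* **Step 1: Constants.** Put $\eta=\epsilon/10$, $\rho=1-\eta$, $\gamma=\eta^2$ and $K=K(\rho,\gamma/3)$. Choose an integer $b$ such that $K+2\le\eta^2b$ and the infeasibility probability in Lemma 3 is at most $\gamma$. Take $\Delta$ from Lemma 4, and put $N=\lceil b/\Delta\rceil$ and $\gamma_1=\gamma/N$. All these constants depend only on $\epsilon$. Finally, set
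$$
B=\Big\lfloor\frac{(1-3\eta)\tau}{b}\Big\rfloor,\qquad L=\lfloor(1-\eta)B\rfloor,\qquad \mu=\frac{\sqrt B}{\rho L}\,v .
$$
Call a normalized filter *good* if $J(w)\ge(1-\eta)b$. For large $\tau$, a good filter satisfies
$$
\frac{|w'v|^2}{\|w\|_R^2}=\frac{\rho^2L^2}{B}J(w)\ge(1-8\eta)\tau . \tag{5}
$$

**Step 2: Blocks and paths.** A *run* starts with $w=\mu/\|\mu\|^2$ and processes $B$ blocks, possibly updating $w$ between them. Block $j$ applies Lemma 3 to the current filter to produce $\xi_j$. It also uses snapshots $\zeta_j,y_{j,1},\dots,y_{j,K}$ to form
$$
\xi_{j,0}=\zeta_j,\qquad \xi_{j,i}=\rho\xi_j+\rho_\perp y_{j,i}\quad(1\le i\le K).
$$

A *path* of length $j$ is a sequence $(i_1,\dots,i_j)\in\{0,\dots,K\}^j$ that has at most $L$ nonzero entries and has a zero at every infeasible block. Let $\ell$ be its number of nonzero entries. The path is *closed* if $\ell=L$ and *open* otherwise. Its *delay* is the number of zeros appended while it was open. Its *score* at $x\in\mathbb C^p$ is
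$$
\phi\Big(\frac{\sum_{k\le j}\xi_{k,i_k}+(L-\ell)\rho\mu+x}{\sqrt B}\Big)-\frac{\text{delay}}{B-L}.
$$
The term $(L-\ell)\rho\mu$ is the part of the target that has not yet been replaced.

Let $f_j(x)$ be the largest score of a path of length $j$, and let $f_j^\circ(x)$ be the largest score of an open one. Both functions are computable from the data. Define the test
$$
\chi_j(\xi)=\mathbf 1\Big(f_{j-1}^\circ(\zeta+x)>\max_{1\le i\le K}f_{j-1}^\circ\big(\rho(\xi-\mu)+\rho_\perp y_i+x\big)\Big),
$$
where $x=\sqrt{B-j}\,y_0$ and $\zeta,y_0,\dots,y_K$ are auxiliary snapshots. Given the past, Lemma 2(b) yields
$$
\mathbb E\chi_j(d+\mu)\le\gamma . \tag{6}
$$
An *update before block $j$* applies Lemma 4 to $\chi_j$ and the current filter.

**Step 3: The algorithm.** A *schedule* lists at most $N$ updates, specifying for each one a block and a value of $\hat J$. There are at most $\big(1+B(1+b/\Delta)\big)^N$ schedules, a number polynomial in $\tau$.

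Reserve separate snapshots for each block and for each of the $N$ update slots. Execute every schedule on these same data. Among the resulting filters, return the one with the smallest empirical output power on $\lfloor\eta\tau\rfloor$ further snapshots.

The blocks use $B(b+K+2)\le(1-2\eta)\tau$ snapshots, and the updates use a bounded number. The total is at most $\tau$ for large $\tau$.

**Step 4: A comparison run.** Fix $R$. For the analysis only, consider a run that uses $R$ to choose its schedule. Before block $j$ it acts as follows.

- If the current filter is good, it stops.
- Otherwise, if $\mathbb E\chi_j(d+JRw)>2\gamma$ given the past, it updates with the correct $\hat J$. It stops if $J$ fails to increase by $\Delta$, and otherwise repeats these checks.
- Otherwise it processes block $j$.

Each decision depends only on $R$ and on snapshots already used, so the next snapshots are always fresh. By (6), every update meets the hypotheses of Lemma 4. At most $N$ updates occur, because $N$ successful updates make the filter good. Hence the probability of stopping at a failed update is at most $\gamma$.

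On every outcome, the final filter of this run is one of the candidates in Step 3. Let $T$ be the number of blocks the run completes. It remains to bound $\Pr[T<B]$ from below.

**Step 5: The expected score barely falls.** Let $F_j$ be the expectation of $f_j(\sqrt{B-j}\,d)$ over $d$ alone. Then $F_j\le1$ and $F_0=\mathbb E\phi(d+v)$.

Appending a zero to a path adds $\zeta_j$ to its position, at a cost of $1/(B-L)$ if the path is open. In a feasible block, appending $i\ge1$ to an open path adds $\rho(\xi_j-\mu)+\rho_\perp y_{j,i}$ at no cost. Therefore
$$
f_j(x)\ge f_{j-1}(\zeta_j+x)-\frac{\chi_j(\xi_j)+\mathbf 1(\text{block }j\text{ is infeasible})}{B-L},
$$
where $\chi_j$ is evaluated with $\zeta_j$, the $y_{j,i}$, and this $x$.

Take $x=\sqrt{B-j}\,d$, so that $\zeta_j+x\sim\mathcal{CN}(0,(B-j+1)R)$. Whenever the comparison run processes block $j$, the numerator above has conditional expectation at most $3\gamma$. Summing over processed blocks gives
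$$
\mathbb EF_T\ge F_0-\frac{3\gamma B}{B-L}\ge F_0-3\eta . \tag{7}
$$

**Step 6: A completed run rarely scores.** An open path of length $B$ has delay greater than $B-L$, so its score is negative. A closed path contains no target term. Thus, on $\{T=B\}$,
$$
F_B\le\sum_{(i_1,\dots,i_B)\in\{0,\dots,K\}^B}\phi\Big(B^{-1/2}\sum_{j\le B}\xi_{j,i_j}\Big). \tag{8}
$$
Lemma 3 defines $\xi_j$ even in infeasible blocks. For blocks that the run does not reach, let $\xi_j$ be a fresh $\mathcal{CN}(0,R)$ vector.

Fix one sequence in (8). Given everything before block $j$, the vector $\xi_{j,i_j}$ has law $\mathcal{CN}(m_j,R)$ with $m_j'R^{-1}m_j\le b$. Put
$$
\Lambda=\prod_{j\le B}\exp\big(2\operatorname{Re}m_j'R^{-1}\xi_{j,i_j}-m_j'R^{-1}m_j\big).
$$
Under the probability measure $d\mathbb P_0=\Lambda^{-1}d\mathbb P$, the vectors $\xi_{j,i_j}$ are independent $\mathcal{CN}(0,R)$. The corresponding term of (8) therefore has $\mathbb P_0$-expectation at most $e^{-\tau}$.

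Successive conditioning gives $\mathbb E_0\Lambda^q\le e^{q(q-1)Bb}$ for $q>1$. By Hölder's inequality with $q=\sqrt{\tau/(Bb)}$, the $\mathbb P$-expectation of that term is at most
$$
e^{(q-1)Bb-(1-1/q)\tau}=e^{-(\sqrt\tau-\sqrt{Bb})^2}\le e^{-2\eta^2\tau}.
$$
There are $(K+1)^B\le e^{\eta^2\tau}$ terms. Consequently
$$
\mathbb EF_T\le\Pr[T<B]+e^{-\eta^2\tau}.
$$
By (7) and Step 4, some candidate is good with probability at least $F_0-3\eta-\gamma-e^{-\eta^2\tau}$.

**Step 7: Selection.** For each candidate, the ratio of empirical to true output power is an average of $\lfloor\eta\tau\rfloor$ independent unit exponentials. It lies in $[1-\eta/2,1+\eta/2]$ except with probability exponentially small in $\tau$. There are only polynomially many candidates. With probability tending to one, the selected filter therefore attains at least $1-\eta$ times the best candidate's $J$. Combining this with (5) proves the proposition. ∎

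*Proof of Theorem 1.* Put $\epsilon_1=\epsilon/10$, $\rho=1-\epsilon_1$, $K=K(\rho,\epsilon_1)$ and $A=\{\phi\ge\epsilon/2\}$. Then
$$
\Pr[d+as\in A]\ge\epsilon/2,\qquad \Pr[d\in A]\le2e^{-\tau}/\epsilon .
$$
Using $K$ snapshots, define
$$
\phi^+(x)=\max_{i\le K}\mathbf 1(\rho x+\rho_\perp y_i\in A),\qquad v=as/\rho .
$$
Lemma 2(a) gives $\mathbb E\phi^+(d+v)\ge1-2\epsilon_1$, and a union bound gives $\mathbb E\phi^+(d)\le2Ke^{-\tau}/\epsilon$. For large $\tau$, the false-alarm rate of $\phi^+$ given the $y_i$ is thus at most $e^{-(1-\epsilon_1)\tau}$, except with probability $\epsilon_1$.

Apply Proposition 1 conditionally, with $\epsilon_1$ and $(1-\epsilon_1)\tau$ in place of $\epsilon$ and $\tau$. In total we use at most $K+(1-\epsilon_1)\tau\le m$ snapshots. With probability at least $1-4\epsilon_1$, the resulting filter has $\operatorname{SINR}(w)\ge(1-\epsilon_1)^4\tau$. ∎

## Appendix C: Proof of Theorem 2

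Write $x=(y,z)$ with $y$ scalar, and let $s=(1,0)$. Filters with $w's=0$ have zero SINR, and all others can be normalized to have output $y-v'z$. In each family below, the smallest covariance eigenvalue is a common positive number. Rescaling the data and the amplitude gives $R\succeq I$ without changing any rate or SINR.

**Part (i).** Choose $\lambda_1\in(\lambda,1)$ and $\kappa\in(0,1)$ with $\lambda(1+\kappa^2)<\lambda_1$ and $\lambda_1(1+\kappa^2)<1$. Put
$$
c=\kappa^2\big(1-\sqrt{\lambda_1(1+\kappa^2)}\big)^2,\qquad A=\frac{\tau}{1+c/2},
$$
$$
a=\sqrt{(1+\kappa^2)A},\qquad L=\lambda_1\kappa^2A,\qquad N=\lceil e^L\rceil .
$$
Under the $j$th covariance, $1\le j\le N$, the interference is
$$
z\sim\mathcal{CN}(0,I_N),\qquad y=\kappa z_j+g,
$$
where $g\sim\mathcal{CN}(0,1)$ is independent of $z$. Let
$$
\phi=\mathbf 1\big(|y|>a-\sqrt a,\ \max_i|z_i|^2\le L+\sqrt L\big).
$$
A union bound shows that $p_{\rm d}\to1$.

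For $0\le t\le\sqrt L$ we have $a-\kappa t>0$ and
$$
t^2+(a-\kappa t)^2=A+\big(\kappa\sqrt A-t\sqrt{1+\kappa^2}\big)^2\ge(1+c)A .
$$
A false alarm therefore requires $|z_j|^2+|g|^2\ge(1+c-o(1))A$. Since $\Pr[|z_j|^2+|g|^2\ge u]=(1+u)e^{-u}$, we get $p_{\rm fa}\le e^{-\tau}$ for large $\tau$.

Define $\epsilon_0>0$ by $(1-\epsilon_0)\tau=(1+c/4)A$. Say that a filter *serves* $j$ if its SINR under the $j$th covariance reaches this value. That SINR equals $a^2/(1+\|\kappa e_j-v\|^2)$. Serving $j$ thus requires $\|\kappa e_j-v\|^2\le\kappa^2-c_1$, for a constant $c_1>0$. This implies $\|v\|\le2\kappa$ and $|v_j|\ge c_1/(2\kappa)$. A filter therefore serves at most $C=16\kappa^4/c_1^2$ indices.

Let $P_j$ be the law of the $m\le\lambda\tau$ snapshots. Let $P_0$ be their law when $y\sim\mathcal{CN}(0,1+\kappa^2)$ is independent of $z$. Under $P_j$, the log-likelihood ratio $\log(dP_j/dP_0)$ has variance $O(\tau)$ and mean
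$$
m\log(1+\kappa^2)\le\lambda(1+\kappa^2)\kappa^2A=(1-2c_2)L
$$
for a constant $c_2>0$. By Chebyshev's inequality it is at most $(1-c_2)L$ with probability $1-o(1)$. Hence
$$
\frac1N\sum_jP_j[w\text{ serves }j]\le o(1)+\frac{e^{(1-c_2)L}}N\sum_jP_0[w\text{ serves }j]\le o(1)+Ce^{-c_2L}\to0 .
$$

**Part (ii).** Let $z\sim\mathcal{CN}(0,I_{2m})$ and $y=\beta'z+\sigma g$. Here $\beta$ ranges over unit vectors, and $\sigma\in(0,1]$ satisfies $e^{-1/\sigma^2}\le\alpha_m$. The test $\phi=\mathbf 1(|y|>\|z\|+1)$ has $p_{\rm fa}\le\alpha_m$. At $a=\sqrt{2m}+m^{1/4}$ it has $p_{\rm d}\to1$.

Draw $\beta$ uniformly, and reveal its projection onto the span of the $m$ training vectors $z$. The orthogonal component $\beta^\perp$ has squared norm tending to $1/2$ in probability. Given all available information, its direction is uniform in an $m$-dimensional space. Its squared cosine with any data-dependent $v$ therefore tends to zero in probability.

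It follows that $\|\beta-v\|^2\ge1/2-o_P(1)$, and so
$$
\operatorname{SINR}(w)\le a^2/\|\beta-v\|^2\le(4+o_P(1))m .
$$
The infimum over $\beta$ of the probability in the theorem is at most its average, which tends to zero. ∎

## Appendix D: Proof of Theorem 3

We may assume $m\ge S$. Put $\epsilon=(S/m)^{1/4}$, $\theta=(Sm)^{-1/2}$ and $G=\lceil1/\theta\rceil$. Consider the amplitudes of modulus $r_l=l\sqrt S/G$, $0\le l\le G$, with uniform phase. The error at $l=0$ is a false alarm, and the error at $l\ge1$ is a miss. Since $R\succeq I$, rounding a modulus up to this grid changes any detection rate by at most $\epsilon$. It suffices to obtain excess error at most $5\epsilon$ on the grid.

**Reduction to finite priors.** The actions $(w,t)$, with $\|w\|=1$ and $t\in[0,\infty]$, form a compact metric space. Error probabilities are continuous in the action, and the training laws have Lebesgue densities. Under these conditions, the risk functions of randomized rules form a convex set that is compact under pointwise convergence [18].

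By separation and the finite intersection property, it is enough to prove the following. For each finitely supported prior on $(R,l)$, some linear detector has average excess error at most $5\epsilon$.

**Choice of a training size.** Fix such a prior, and let $X_k$ denote the first $k$ snapshots. The snapshots and $d$ are now independent conditionally on $(R,l)$. Put
$$
\bar R_k=\mathbb E[R\mid X_k],\qquad \nu_k=s'\bar R_k^{-1}s\in(0,1],\qquad u=\frac{s'\bar R_k^{-1}d}{\nu_k}.
$$
Let $q_k$ be the density of $d$ given $X_k$. Define its score and Fisher information in direction $s$ by
$$
\psi_k=-s'\nabla\log q_k(d)=\mathbb E[s'R^{-1}d\mid X_k,d],\qquad j_k=\mathbb E\big[|\psi_k|^2\mid X_k\big].
$$
Expanding the square gives
$$
e_k:=\mathbb E\big[|\psi_k-\nu_ku|^2\mid X_k\big]=j_k-\nu_k .
$$

The convexity bound for Gaussian mixtures [19] gives $j_k\le\mathbb E[s'R^{-1}s\mid X_k]$, but we need a sharper one. Apply Lemma 1 to $h=\bar\psi_k$ and the next two snapshots, and average over the posterior. The resulting $g$ satisfies $\mathbb E[s'g\mid X_k]=j_k$ and $\mathbb E[g'Rg\mid X_k]\le j_k$. Since $g$ is a function of $X_{k+2}$,
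$$
j_k\le\mathbb E\big[2\operatorname{Re}s'g-g'\bar R_{k+2}g\mid X_k\big]\le\mathbb E[\nu_{k+2}\mid X_k].
$$
Telescoping gives $\sum_{k=n}^{n+m-1}\mathbb Ee_k\le2$.

Next let $i_k=I(l;d\mid X_k)$ be the conditional mutual information. As in the conditioning argument of [20], the chain rule gives $\sum_ki_k\le\log(G+1)\le2/\theta$. Some $k\in[n,n+m)$ therefore satisfies
$$
\mathbb Ee_k/\theta+i_k\le\frac4{\theta m}=4\epsilon^2 . \tag{9}
$$

**The detector.** First replace the joint law by the one in which $d$ and $l$ are independent given $X_k$. By Pinsker's inequality, this changes the difference between two detectors' average errors by at most $\sqrt{2i_k}$. Now condition on $X_k$, which fixes the test selected by the given detector.

Suppose that $\nu_k\ge\theta$. Let $z$ be the component of $d$ orthogonal to $s$. In the coordinates $(u,z)$, a target adds $a$ to $u$ and leaves $z$ unchanged. The Gaussian logarithmic Sobolev inequality [21] states that a law with density ratio $f$ relative to $\mathcal{CN}(0,1/\nu)$ has relative entropy at most $\nu^{-1}\mathbb E|\partial_{\bar u}\log f|^2$, with the expectation under that law. Apply it given $z$. It shows that $q_k$ is within total variation $\sqrt{e_k/(2\theta)}$ of the law in which $z$ keeps its marginal and $u\sim\mathcal{CN}(0,1/\nu_k)$ is independent of $z$.

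Under this product law, the phase-averaged likelihood ratio is $e^{-\nu_kr^2}I_0(2\nu_kr|u|)$, where $I_0$ is the modified Bessel function. It increases with $|u|$ for every $r>0$. Threshold $|u|$ so as to match the size of the given test under the product law. By the Neyman-Pearson lemma, this linear test is at least as powerful there at every amplitude. Under $q_k$, its excess error at every $l$ is therefore at most $\sqrt{2e_k/\theta}$.

Suppose instead that $\nu_k<\theta$. Integrating the derivative of $q_k$ along the shift gives
$$
\|q_k-q_k(\cdot-as)\|_{\rm TV}\le|a|\sqrt{j_k}\le\sqrt{S(\theta+e_k)}\le\epsilon+\sqrt{e_k/\theta}.
$$
Choose $t\in\{0,\infty\}$ at random so as to match the given test's size under $q_k$. The excess error is at most the right side of this display.

Combining the two cases and using (9), the average excess error is at most
$$
\epsilon+\sqrt{2\,\mathbb Ee_k/\theta}+\sqrt{2i_k}\le5\epsilon . \qquad∎
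$$
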